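# On the worst-case error of balanced truncation with mixed sign parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of balanced truncation is at most twice the sum of the truncated Hankel singular values. For single-input, single-output systems, this bound is attained when the truncated sign parameters agree. We study how large the error can be when they do not, for stable continuous-time systems of this type with distinct Hankel singular values. We prove that the error of order-$r$ truncation is at most twice the largest sum of truncated values whose signs change at most $r$ times. Examples show that this bound is sharp in the class of systems with alternating truncated signs. Over such systems of order $n$, the supremum of the error divided by $\sigma_{r+1}$ is exactly $2\min\{n-r,\lceil n/2\rceil\}$. For arbitrary prescribed values and signs, we construct systems whose error approaches twice the largest sum of truncated values of one sign. This is the worst case up to an explicit correction, which is small when the retained values dominate. The results also hold for singular perturbation approximation.

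## 1. Introduction

Balanced truncation reduces a stable linear system $G$ of order $n$ to a stable system $G_r$ of order $r$. Enns [3] and Glover [5] bounded the error in terms of the Hankel singular values $\sigma_j$:
$$\|G-G_r\|_{\mathcal H_\infty}\le 2(\sigma_{r+1}+\cdots+\sigma_n).\tag{1}$$
In a single-input, single-output (SISO) system, each $\sigma_j$ carries a *sign parameter* $s_j=\pm1$. Reiter, Damm, Embree, and Gugercin [14] proved that (1) is an equality when $s_{r+1}=\cdots=s_n$, extending a result for state-space symmetric systems [9]; see also Opmeer and Reis [13]. For mixed signs, their argument gives the lower bound $2|\sum_{j>r}s_j\sigma_j|$, which also appears in [11]. We know of no earlier use of the signs to lower the upper bound (1) for $r\ge1$.

We ask how much of the theorem in [14] survives when the signs are mixed. Throughout, systems are SISO and have distinct Hankel singular values. There are two main results.

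First, the sum in (1) can be restricted to the heaviest subsequence whose signs change at most $r$ times. This improves (1) whenever the truncated signs change more than $r$ times. If they alternate, every $\sigma_j$ with even $j>2r$ can be dropped, which can reduce the bound by a factor arbitrarily close to two. For every $n$ and $r$, we construct systems with alternating truncated signs whose error approaches the new bound.

Second, suppose that all the $\sigma_j$ and $s_j$ are prescribed. Then the error can come arbitrarily close to twice the largest sum of truncated values of a single sign. If $q=\sum_{k\le r}\sigma_{r+1}/\sigma_k$ is small, this is the worst case to within a factor $1+O(q^2)$. We give the correction explicitly and show that the weight function in it is optimal.

Section 2 recalls the canonical balanced form and derives identities for its frequency response. Section 3 proves the upper bounds. Section 4 constructs the examples and treats singular perturbation approximation, and Section 5 summarizes what is settled.

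## 2. Balanced truncation and sign parameters

### 2.1. The canonical form

By a *system* we mean a real, minimal, asymptotically stable SISO system $G(s)=c(sI-A)^{-1}b$ with Hankel singular values $\sigma_1>\cdots>\sigma_n>0$. A feedthrough term would cancel in the error, so we omit it. We call $\lambda_j=s_j\sigma_j$ the *signed values*. They are the eigenvalues of the cross Gramian.

**Theorem 2.1** (Ober [12]; see also [14, Section 2.1])**.** *Every system has a balanced realization*
$$a_{jk}=-\frac{b_jc_k}{\lambda_j+\lambda_k},\qquad b_j=\gamma_j,\qquad c_j=s_j\gamma_j,\qquad \gamma_j>0.\tag{2}$$
*Conversely, any nonzero real $\lambda_j$ of distinct moduli and any $\gamma_j>0$ define, through (2), a system with these signed values.*

The balanced truncation $G_r$ is the system (2) formed from the first $r$ pairs $(\lambda_j,\gamma_j)$. We allow $0\le r<n$, with $G_0=0$ and $\sigma_0=\infty$, and write
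$$\tau=\sum_{j>r}\sigma_j,\qquad T=\sum_{j>r}\lambda_j .$$
Thus $\tau+|T|$ is twice the largest sum of truncated values of one sign. The Hankel norm bound [5] and the identity $|G(0)-G_r(0)|=2|T|$ from [11, 14] give the known estimates
$$\max\{\sigma_{r+1},2|T|\}\le\|G-G_r\|_{\mathcal H_\infty}\le2\tau.\tag{3}$$

### 2.2. The response at a fixed frequency

Fix $\omega>0$ and set $z_j=\gamma_j^2/(2\sigma_j\mathrm i\omega)$. These parameters range over the negative imaginary half-axis. We also permit $z_j=0$, which removes state $j$ and leaves $\mathrm i\omega I-A$ invertible.

With $\Lambda=\operatorname{diag}(\lambda_j)$ we have $bc=-(\Lambda A+A\Lambda)$. Hence $G(s)$ is the logarithmic derivative of $\det(I-e^{t\Lambda}Ae^{t\Lambda}/s)$ at $t=0$. Expanding in principal minors, which are Cauchy determinants, gives
$$G(\mathrm i\omega)=g_n(z):=\frac{\sum_J 2\lambda_J\kappa_Jz^J}{\sum_J\kappa_Jz^J},\qquad \kappa_J=\prod_{\substack{j,k\in J\\ j<k}}\Big(\frac{\lambda_j-\lambda_k}{\lambda_j+\lambda_k}\Big)^2.\tag{4}$$
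Here $J$ runs over the subsets of $\{1,\dots,n\}$, $\lambda_J=\sum_{j\in J}\lambda_j$, and $z^J=\prod_{j\in J}z_j$. The denominator is $\det(I-A/(\mathrm i\omega))\neq0$.

Let $\phi=(\mathrm i\omega I-A)^{-1}b$, and define the *auxiliary function*
$$f(x)=1-\sum_k\frac{c_k\phi_k}{x+\lambda_k}=1-\frac{G(\mathrm i\omega)}{x}+O(x^{-2}).$$
Row $k$ of $(\mathrm i\omega I-A)\phi=b$ reads $\mathrm i\omega\phi_k=b_kf(\lambda_k)$, so
$$\operatorname{Res}_{-\lambda_k}f=-2\lambda_kz_kf(\lambda_k).\tag{5}$$
Conversely, (5) determines $f$ among rational functions with $f(\infty)=1$ whose only poles are simple ones at the points $-\lambda_k$. Indeed, for any such solution the numbers $b_kf(\lambda_k)/(\mathrm i\omega)$ solve the equation for $\phi$. Finally, put
$$\rho_k(t)=\frac{\lambda_k-t}{\lambda_k+t},\qquad\text{so that}\qquad \frac{\rho_k'(t)}{\rho_k(t)}=-\frac{2\lambda_k}{\sigma_k^2-t^2}.$$
We have $\rho_k(t)>0$ for $|t|<\sigma_k$, and $\rho_k(t)\rho_k(-t)=1$.

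**Lemma 2.1.**

(a) *We have $|f(0)|=1$, $|f(\mathrm iy)f(-\mathrm iy)|\le1$ for real $y$, and $f(\lambda_k)\ne0$ for all $k$.*

(b) *If $\tilde z_k=\rho_k(\lambda_n)z_k$ for $k<n$, then $|g_n(z)-\lambda_n-g_{n-1}(\tilde z)|=\sigma_n$.*

(c) *For $0<t<\sigma_n$,*
$$f(t)f(-t)=1-\sum_k\frac{2\lambda_k}{\sigma_k^2-t^2}\,z_k\frac{\partial g_n}{\partial z_k}.$$

*Proof.* Suppose $\tilde f$ satisfies (5) with parameters $\tilde z$, and let $\mu$ be a polynomial. The residues of $h(x)=\mu(x)\tilde f(x)f(-x)$ at $\lambda_k$ and $-\lambda_k$ are $2\lambda_k\tilde f(\lambda_k)f(\lambda_k)$ times
$$\mu(\lambda_k)z_k\qquad\text{and}\qquad-\mu(-\lambda_k)\tilde z_k,$$
respectively. If these are equal, $h(x)+h(-x)$ is regular at $\pm\lambda_k$. If they are opposite, $h(x)-h(-x)$ is regular there.

(a) Take $\mu=1$ and $\tilde f(x)=f^*(x):=\overline{f(\bar x)}$, for which $\tilde z=-z$. The residues are equal, so
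$$f^*(x)f(-x)+f^*(-x)f(x)\equiv2.$$
At $x=\mathrm iy$ this says $|f(\mathrm iy)|^2+|f(-\mathrm iy)|^2=2$, which gives the first two claims. If $f(\lambda_k)=0$, then $f$ is regular at $-\lambda_k$ by (5), and the identity fails at $x=\lambda_k$.

(b) Take $\mu(x)=x-\lambda_n$, which cancels the pole of $f(-x)$ at $\lambda_n$. Let $\tilde f$ belong to the system of order $n-1$ with parameters $\tilde z$. The remaining residues are equal in pairs, and
$$h(x)=x+g_n(z)-\lambda_n-g_{n-1}(\tilde z)+O(1/x).$$
The even part of $h$ is constant, so $g_n(z)-\lambda_n-g_{n-1}(\tilde z)=h(0)=-\lambda_n\tilde f(0)f(0)$. Now apply (a).

(c) For $t'$ near $t$, take $\mu(x)=(x-t')(x+t)$ and $\tilde z_k=z_k\rho_k(t')/\rho_k(t)$. The residues are opposite, so expansion at infinity gives
$$h(x)-h(-x)=2\big(t-t'+g_n(z)-g_n(\tilde z)\big)x.$$
Setting $x=t'$ yields $1+(g_n(\tilde z)-g_n(z))/(t'-t)=\tilde f(-t')f(t')$. Let $t'\to t$. ∎

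**Remark 2.1.** Part (b) is Glover's one-step Hankel norm approximation [5], written in the coordinates (2). The denominator of (4) has the form of Hirota's multisoliton expansion [6], and residue conditions such as (5) are standard in soliton theory. Gérard and Grellier [4] use related Cauchy matrix formulas to recover the symbol of a Hankel operator.

## 3. Error bounds for mixed signs

In this section $z=(z_1,\dots,z_r)$ denotes the retained parameters. Set
$$\hat z_k=z_k\prod_{j>r}\rho_k(\lambda_j),\qquad C=T+g_r(\hat z)-g_r(z).$$
Applying Lemma 2.1(b) $n-r$ times gives $|G(\mathrm i\omega)-T-g_r(\hat z)|\le\tau$. Since $G_r(\mathrm i\omega)=g_r(z)$, we obtain
$$|G(\mathrm i\omega)-G_r(\mathrm i\omega)|\le\tau+|C|.\tag{6}$$
Both of our bounds follow from estimates of $|C|$ that do not depend on $\omega$.

### 3.1. A bound in terms of sign changes

The quantity $C$ depends on the truncated values through only $r+1$ numbers. Call two finite lists $(t_l)$ in $(-\sigma_r,\sigma_r)$ *equivalent* if they have the same sum and the same products $\prod_l\rho_k(t_l)$ for $k=1,\dots,r$.

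Apply Lemma 2.1(b) in order $r+1$, with last signed value $t$ and last parameter zero. It shows that multiplying each $z_k$ by $\rho_k(t)$, and then adding $t$, changes $g_r(z)$ by a number of modulus $|t|$. Telescoping gives
$$|C|\le\sum_l|t_l|\qquad\text{for every list $(t_l)$ equivalent to }(\lambda_{r+1},\dots,\lambda_n).\tag{7}$$
The original list recovers (1), and the next lemma finds a better one. For $e\in\{\pm1\}^m$ and $x\in\mathbb R^m$, let
$$V(e,x)=\max\Big\{\sum_j\varepsilon_je_jx_j:\ \varepsilon\in\{\pm1\}^m\text{ has at most $r$ sign changes}\Big\}.$$

**Lemma 3.1.** *If $\sigma_r>x_1\ge\cdots\ge x_m\ge0$, then $(e_jx_j)$ is equivalent to a list $(t_l)$ with $\sum_l|t_l|\le V(e,x)$.*

*Proof.* We use induction on $m$. If $e$ has at most $r$ sign changes, then $V(e,x)=\sum x_j$ and the given list suffices.

Otherwise, let $K$ be the set of all $y$ such that $x_1\ge y_1\ge\cdots\ge y_m\ge0$, the list $(e_jy_j)$ is equivalent to $(e_jx_j)$, and $V(e,y)\le V(e,x)$. This set is compact and contains $x$. Choose $y\in K$ minimizing $\sum y_j$.

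Suppose that $y_m=0$, or that $y_j=y_{j+1}$ for some $j$ with $e_j\ne e_{j+1}$. Deleting that entry or that pair leaves an equivalent list. It does not increase $V$, because any $\varepsilon$ for the shorter list extends, with the same sum, by copying one neighboring sign into the deleted positions. The induction hypothesis then finishes the proof. We assume that neither case occurs and derive a contradiction.

Divide the indices into maximal runs $R_0,R_1,\dots$ on which $e$ is constant. There are at least $r+2$ runs. After negating all lists if necessary, $e=(-1)^i$ on $R_i$. Let $\ell_i$ be the last entry of $y$ in $R_i$, so that $\ell_0>\cdots>\ell_{r+1}>0$. Given small $\delta_1,\dots,\delta_{r+1}$, and with $\delta_0=\delta_{r+2}=0$, define $y'$ by the replacements
$$\ell_i\mapsto\ell_i-\delta_i-\delta_{i+1},\qquad i=0,\dots,r+1.$$
This preserves $\sum e_jy_j$. The derivative of $\log\prod_j\rho_k(e_jy_j')$ with respect to $\delta_i$ at $\delta=0$ is
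$$2\lambda_k(-1)^{i-1}P_{ki},\qquad P_{ki}=\int_{\ell_i^2}^{\ell_{i-1}^2}\frac{d\chi}{(\sigma_k^2-\chi)^2}.$$

Each maximal minor of the $r\times(r+1)$ matrix $P$ is an integral of $\det[(\sigma_k^2-\chi_l)^{-2}]$ over points with $\sigma_r^2>\chi_1>\cdots>\chi_r$. Borchardt's identity [1] states that
$$\det[(\sigma_k^2-\chi_l)^{-2}]=\det[(\sigma_k^2-\chi_l)^{-1}]\cdot\operatorname{per}[(\sigma_k^2-\chi_l)^{-1}].$$
On this region the permanent is positive and the Cauchy determinant has a fixed nonzero sign. So the maximal minors of $P$ are nonzero and have a common sign. By Cramer's rule, the kernel of $P$ is spanned by a strictly alternating vector.

The Jacobian therefore has rank $r$, and its kernel is spanned by a positive vector. The implicit function theorem gives arbitrarily small $\delta_1,\dots,\delta_{r+1}>0$ for which $(e_jy_j')$ is equivalent to $(e_jy_j)$. (For $r=0$, any small $\delta_1>0$ works.) The entries of $y'$ remain positive and ordered, since each $\ell_i$ strictly exceeds the entry following it.

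It remains to compare the values of $V$. Let $\varepsilon$ attain $V(e,y')$. If $\varepsilon$ agrees with $e$ somewhere in a run, making it agree throughout that run does not increase the number of sign changes. By optimality, $\varepsilon_je_j$ therefore has a constant value $\vartheta_i$ on each $R_i$. If $\vartheta_{i-1}=\vartheta_i=-1$, then copying $\varepsilon$ from $R_{i-1}$ to $R_i$ would increase the sum without increasing the number of sign changes. Hence $\vartheta_{i-1}+\vartheta_i\ge0$, and
$$V(e,y')=\sum_j\varepsilon_je_jy_j-\sum_{i=1}^{r+1}\delta_i(\vartheta_{i-1}+\vartheta_i)\le V(e,y).$$
Thus $y'\in K$ and $\sum y'_j<\sum y_j$, a contradiction. ∎

Reducing the number of nodes while preserving generalized moments is an idea from the Markov–Krein theory of Chebyshev systems [8]. Here it yields our first main result.

**Theorem 3.1.** *Let $G$ be an asymptotically stable, minimal SISO system of order $n$ with distinct Hankel singular values, and let $0\le r<n$. Then*
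$$\|G-G_r\|_{\mathcal H_\infty}\le B_r:=2\max_J\sum_{j\in J}\sigma_j,$$
*where the maximum is over all $J\subseteq\{r+1,\dots,n\}$ such that $(s_j)_{j\in J}$, in order of increasing $j$, changes sign at most $r$ times.*

*Proof.* By (6), (7), and Lemma 3.1, there is a sequence $\varepsilon$ with at most $r$ sign changes such that the error is at most
$$\sum_{j>r}(1+\varepsilon_js_j)\sigma_j=2\sum_{j\in J}\sigma_j,\qquad J=\{j>r:s_j=\varepsilon_j\}.$$
The signs $(s_j)_{j\in J}$ form a subsequence of $\varepsilon$, so $J$ is admissible. ∎

**Corollary 3.1.** *If, in addition, $s_{r+1},\dots,s_n$ alternate, then, with $\sigma_j=0$ for $j>n$,*
$$B_r=2(\sigma_{r+1}+\cdots+\sigma_{2r})+2(\sigma_{2r+1}+\sigma_{2r+3}+\sigma_{2r+5}+\cdots).\tag{8}$$
*In particular, $B_r\le\tau+(r+1)\sigma_{r+1}$ and $B_r\le2\min\{n-r,\lceil n/2\rceil\}\,\sigma_{r+1}$.*

*Proof.* The first $l$ truncated signs have $l-1$ changes, and omitting an index removes at most two of them. So an admissible $J$ contains at most $\min\{l,\lfloor(l+r+1)/2\rfloor\}$ of these $l$ indices. The index set in (8) is admissible and attains this count for every $l$. Since the $\sigma_j$ decrease, summation by parts shows that it is optimal.

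The first estimate follows from $\sigma_{2r+1}-\sigma_{2r+2}+\sigma_{2r+3}-\cdots\le\sigma_{2r+1}$. The second follows from the count for $l=n-r$. ∎

**Remark 3.1.** Alternating signs occur for every cascade of lags $\prod_k(s+p_k)^{-1}$, $p_k>0$, with distinct Hankel singular values. Its impulse response is a Pólya frequency function, so the nonzero minors of order $k$ of its Hankel kernel have sign $(-1)^{k(k-1)/2}$ [7]. The Krein–Rutman theorem, applied to the $k$th exterior power of the Hankel operator, gives the same sign to $\lambda_1\cdots\lambda_k$.

**Example 3.1.** Take $n=20$, $\sigma_j=21-j$, and alternating signs. By Theorem 4.1 below, the worst-case error lies between $\tau+|T|$ and $B_r$.

| $r$ | $\tau+\lvert T\rvert$ | $B_r$ | bound (1) |
|---|---|---|---|
| 0 | 220 | 220 | 420 |
| 1 | 200 | 218 | 380 |
| 2 | 180 | 214 | 342 |
| 3 | 162 | 208 | 306 |

### 3.2. A bound that uses the retained values

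Theorem 3.1 uses only the number of retained states. To use their sizes as well, define for $0<t<\sigma_r$
$$\xi(t)=\sum_{j>r,\ \sigma_j>t}s_j,\qquad w(t)=2\sinh^2\Big(\sum_{k\le r}\operatorname{artanh}\frac t{\sigma_k}\Big).$$

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1,*
$$\|G-G_r\|_{\mathcal H_\infty}\le\tau+|T|+\int_0^{\sigma_{r+1}}|\xi(t)|\,w(t)\,dt.\tag{9}$$
*If $q=\sum_{k\le r}\sigma_{r+1}/\sigma_k<1$, the integral is at most $2q^2\tau/(3(1-q^2))$.*

*Proof.* For $r=0$ we have $C=T$, so assume $r\ge1$. Put $D(x)=\prod_{k\le r}(\sigma_k^2-x^2)$, and consider the Chebyshev rational function (see [2])
$$W(x)=\frac{\prod_{k\le r}(\sigma_k+x)^2+\prod_{k\le r}(\sigma_k-x)^2}{2D(x)}.\tag{10}$$
Then $W(t)=1+w(t)$ and $W(\mathrm iy)=\cos(2\sum_k\arctan(y/\sigma_k))$. Hence $W(\mathrm iy_l)=(-1)^l$ at points $0=y_0<y_1<\cdots<y_r=\infty$.

The functions $p(x^2)/D(x)$ with $\deg p\le r$ form a space containing $1$ and $W$. Its Lagrange basis at the points $\mathrm iy_l$ is
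$$L_l(x)=\frac{D(\mathrm iy_l)}{D(x)}\prod_{\substack{0\le j<r\\ j\ne l}}\frac{x^2+y_j^2}{y_j^2-y_l^2}\quad(l<r),\qquad L_r(x)=\frac{(-1)^r}{D(x)}\prod_{0\le j<r}(x^2+y_j^2).$$
For $0<t<\sigma_r$ these formulas show that $(-1)^lL_l(t)>0$ and $L_0(t)\ge1$.

Let $f$ be the auxiliary function of any system with signed values $\lambda_1,\dots,\lambda_r$. Then $F(x)=f(x)f(-x)$ lies in this space, and $|F(\mathrm iy_l)|\le1$ by Lemma 2.1(a). Therefore
$$|F(t)-F(0)|\le L_0(t)-1+\sum_{l\ge1}|L_l(t)|=W(t)-1=w(t).\tag{11}$$

Now join $z$ to $\hat z$ by the path
$$z_k(\theta)=z_k\exp\Big(-\theta\int\frac{2\lambda_k\,\xi(t)}{\sigma_k^2-t^2}\,dt\Big),\qquad0\le\theta\le1,$$
and let $F_\theta$ be the function $F$ for the parameters $z(\theta)$. Since $\int\xi=T$, Lemma 2.1(c) gives
$$\frac d{d\theta}\big(\theta T+g_r(z(\theta))\big)=\int\xi F_\theta\,dt=TF_\theta(0)+\int\xi\,\big(F_\theta-F_\theta(0)\big)\,dt.$$
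Integrating in $\theta$ and using (11), we get $|C|\le|T|+\int|\xi|w$. With (6), this proves (9).

Finally, $\sqrt w$ is convex and vanishes at $0$, so $w(t)/t^2$ is nondecreasing. Hence
$$\int|\xi|w\le\sum_{j>r}\int_0^{\sigma_j}w\le\tfrac13\,\tau\,w(\sigma_{r+1}).$$
Superadditivity of $\operatorname{artanh}$ gives $w(\sigma_{r+1})\le2q^2/(1-q^2)$. ∎

For $r=0$, both theorems reduce to $\|G\|_{\mathcal H_\infty}\le\tau+|T|$, which is implicit in Glover's all-pass expansion [5].

## 4. Systems that approach the bounds

### 4.1. Prescribed values and signs

Fix $\lambda_1,\dots,\lambda_n$ and $r$. Let $E^+$ and $E^-$ be the supremum and infimum of $\|G-G_r\|_{\mathcal H_\infty}$ over all systems with these signed values. Widely separated time scales are a standard source of examples for (1); see [15, Chapter 7]. Formula (4) lets us use them while keeping the signed values fixed.

**Theorem 4.1.** *For all nonzero signed values of distinct moduli and all $0\le r<n$,*
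$$E^+\ge\tau+|T|,\qquad E^-\le2\max\{\sigma_{r+1},|T|\}.$$

*Proof.* Let $\pi$ be a permutation fixing $1,\dots,r$, and put $S_k=\lambda_{\pi(1)}+\cdots+\lambda_{\pi(k)}$. Choose $\gamma_{\pi(l)}^2=2\sigma_{\pi(l)}\eta^l$ with $\eta>0$ small. Grouping the terms of (4) by $|J|$ gives
$$G(\mathrm i\omega)=\frac{\sum_k2(S_k+O(\eta))\,d_k(\mathrm i\omega)^{-k}}{\sum_k(1+O(\eta))\,d_k(\mathrm i\omega)^{-k}},\qquad d_k=\kappa_{\{\pi(1),\dots,\pi(k)\}}\,\eta^{k(k+1)/2}.$$
The same formula, restricted to $k\le r$, holds for $G_r$.

Cut the half-line $\omega>0$ at the points $\eta^{k+1/2}$, $1\le k<n$. On the $k$th piece from the right, every term $d_l(\mathrm i\omega)^{-l}$ with $l\ne k-1,k$ is $O(\sqrt\eta)$ times the larger of the terms with $l=k-1,k$. One of those two is real and the other imaginary, so they cannot cancel. Uniformly on this piece,
$$G(\mathrm i\omega)=2\,\frac{S_{k-1}+S_k\zeta}{1+\zeta}+O(\sqrt\eta),\qquad\zeta=\frac{d_k}{\mathrm i\omega d_{k-1}}.$$

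For $k\le r$, the same expression holds for $G_r$, so the error is $O(\sqrt\eta)$. For $k>r$ we have $G_r(\mathrm i\omega)=2S_r+O(\sqrt\eta)$. The error then lies within $O(\sqrt\eta)$ of the circle whose diameter joins the real points $2(S_{k-1}-S_r)$ and $2(S_k-S_r)$. It approaches the second point at $\omega=\eta^{k+1/2}$. Consequently
$$\lim_{\eta\to0}\|G-G_r\|_{\mathcal H_\infty}=2\max_{k>r}|S_k-S_r|.$$

For the first inequality, list first all truncated values of the sign with the larger sum. For the second, choose each next value with sign opposite to $S_k-S_r$ for as long as possible, choosing freely when this sum is zero. The partial sums stay in $[-\sigma_{r+1},\sigma_{r+1}]$ during this stage, and afterwards they move monotonically to $T$. ∎

Combining this theorem with (3) and Theorem 3.2 gives our second main result.

**Corollary 4.1.** *In the setting of Theorem 4.1, if $q<1$ then*
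$$\tau+|T|\le E^+\le\tau+|T|+\frac{2q^2}{3(1-q^2)}\,\tau.$$
*For any $q$, if $|T|\ge\sigma_{r+1}$ then $E^-=2|T|$.*

Thus, when $|T|\ge\sigma_{r+1}$, the value at frequency zero used in [14] is the best lower bound that the signed values can provide.

### 4.2. Sharpness of the bound in terms of sign changes

To exceed $\tau+|T|$, we add two states of opposite sign that resonate at $\omega=1$. The construction is a Darboux transformation of the auxiliary function.

Let $\hat G$ be a system with signed values $\lambda_k$ and parameters $\hat z_k=-\mathrm i\nu_k$, $\nu_k>0$, at $\omega=1$. Given $\theta\in\mathbb R$, write its auxiliary function as $\hat f=e^{\mathrm i\theta}(u+\mathrm iv)$, where $u$ and $v$ are real rational functions. Then (5) is equivalent to
$$\operatorname{Res}_{-\lambda_k}u=-2\lambda_k\nu_k\,v(\lambda_k),\qquad\operatorname{Res}_{-\lambda_k}v=2\lambda_k\nu_k\,u(\lambda_k).\tag{12}$$

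**Lemma 4.1.** *Let $\alpha\ne\beta$ be positive, with no $\sigma_k$ in the closed interval between them. Suppose that $(\alpha-\beta)u(t)v(-t)<0$ for $t=\alpha$ and $t=\beta$. Then the signed values $\lambda_k,\alpha,-\beta$ and the parameters*
$$z_k=\hat z_k\frac{\rho_k(\beta)}{\rho_k(\alpha)},\qquad z_\alpha=\mathrm i\,\frac{\alpha-\beta}{\alpha+\beta}\,\frac{v(-\alpha)}{u(\alpha)},\qquad z_\beta=\mathrm i\,\frac{\alpha-\beta}{\alpha+\beta}\,\frac{u(\beta)}{v(-\beta)}$$
*define a system $G$ with*
$$G(\mathrm i)=\hat G(\mathrm i)+\alpha-\beta-(\alpha+\beta)e^{2\mathrm i\theta}.$$

*Proof.* The hypotheses place all the parameters on the negative imaginary half-axis, so Theorem 2.1 applies. Set
$$U(x)=u(x)\frac{x+\beta}{x-\beta},\qquad Y(x)=v(x)\frac{x-\alpha}{x+\alpha},\qquad f=e^{\mathrm i\theta}(U+\mathrm iY).$$
At $-\lambda_k$, the pair $(U,Y)$ satisfies (12) with $\nu_k$ multiplied by $\rho_k(\beta)/\rho_k(\alpha)$. At the two new poles,
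$$\operatorname{Res}_{-\alpha}f=-2\alpha\mathrm ie^{\mathrm i\theta}v(-\alpha)=-2\alpha z_\alpha f(\alpha),\qquad\operatorname{Res}_\beta f=2\beta e^{\mathrm i\theta}u(\beta)=2\beta z_\beta f(-\beta).$$
Since $f(\infty)=1$, it follows that $f$ is the auxiliary function of $G$. We have $u(\infty)=\cos\theta$ and $v(\infty)=-\sin\theta$. Comparing coefficients of $1/x$ gives
$$G(\mathrm i)=\hat G(\mathrm i)-2e^{\mathrm i\theta}(\beta\cos\theta+\mathrm i\alpha\sin\theta),$$
which is the stated formula. ∎

We now place such a pair so that truncation separates its two states. Each retained state then accounts for one more sign change.

**Theorem 4.2.** *Let $n\ge2r+1$ and $\epsilon>0$, and prescribe nonzero $\lambda_{2r+1},\dots,\lambda_n$ of strictly decreasing moduli. There is a system of order $n$ with these trailing signed values for which $\sigma_1<\sigma_{2r+1}+\epsilon$, the signs $s_{r+1},\dots,s_{2r+1}$ alternate, and*
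$$\|G-G_r\|_{\mathcal H_\infty}>2r\sigma_{2r+1}+2\sum_{j>2r,\ s_j=s_{2r+1}}\sigma_j-\epsilon.\tag{13}$$

*Proof.* We use induction on $r$, keeping $\epsilon$ and the prescribed list fixed. Theorem 4.1 gives the case $r=0$.

Suppose $\hat G$ satisfies the statement for $r$. Below, the indices in $\sigma_j$, $s_j$, and $\lambda_j$ refer to $\hat G$. The inequality (13) holds for the error at some frequency $\omega>0$. After scaling all $\gamma_j$ by a common factor, we may take $\omega=1$. Put $\hat E=\hat G(\mathrm i)-\hat G_r(\mathrm i)$.

Choose $\theta$ so that $|\hat E-2\sigma_{r+1}e^{2\mathrm i\theta}|$ is as close as we wish to $|\hat E|+2\sigma_{r+1}$. Since $\hat f(\lambda_{r+1})\neq0$, we can also require $u(\lambda_{r+1})v(\lambda_{r+1})\ne0$. By (12), as $t\downarrow\sigma_{r+1}$,
$$(t-\sigma_{r+1})\,u(t)v(-t)\longrightarrow\begin{cases}-2\sigma_{r+1}\nu_{r+1}\,u(\lambda_{r+1})^2,&s_{r+1}=1,\\ \phantom{-}2\sigma_{r+1}\nu_{r+1}\,v(\lambda_{r+1})^2,&s_{r+1}=-1.\end{cases}$$
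Fix $t$ slightly above $\sigma_{r+1}$, and below both $\sigma_r$ and $\sigma_{2r+1}+\epsilon$. Then Lemma 4.1 applies with $\beta=t$ and $\alpha=t+s_{r+1}h$ for small $h>0$.

In the resulting system $G$, the new values occupy positions $r+1$ and $r+2$, with signs $s_{r+1}$ and $-s_{r+1}$. Truncation to order $r+1$ therefore has the required alternation of signs.

As $h\to0$, we have $z_k\to\hat z_k$ and $z_\alpha,z_\beta\to0$. The system $G_{r+1}$ contains only one of the two new states, so its coefficients $\kappa_J$ stay bounded. Hence (4) gives $G_{r+1}(\mathrm i)\to\hat G_r(\mathrm i)$, and Lemma 4.1 gives
$$G(\mathrm i)-G_{r+1}(\mathrm i)\longrightarrow\hat E-2te^{2\mathrm i\theta}.$$
The new error can thus be made arbitrarily close in modulus to $|\hat E|+2\sigma_{r+1}$, which is at least $|\hat E|+2\sigma_{2r+1}$. Because (13) is strict, it follows for $r+1$. ∎

**Corollary 4.2.** *Let $0\le r<n$. Over all asymptotically stable, minimal SISO systems of order $n$ with distinct Hankel singular values and alternating $s_{r+1},\dots,s_n$,*
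$$\sup\frac{\|G-G_r\|_{\mathcal H_\infty}}{B_r}=1,\qquad\sup\frac{\|G-G_r\|_{\mathcal H_\infty}}{\sigma_{r+1}}=2\min\{n-r,\lceil n/2\rceil\}.$$

*Proof.* By Theorem 3.1 and Corollary 3.1, it suffices to approach the second value. If $n\ge2r+1$, prescribe alternating values with moduli near $1$ in Theorem 4.2. The right side of (13) then approaches $2r+2\lceil(n-2r)/2\rceil=2\lceil n/2\rceil$.

If $n\le2r$, apply this construction with $r'=n-r-1$ and order $2r'+1$, which gives a ratio near $2(n-r)$. Then add $r-r'$ states with larger Hankel singular values and let their $\gamma_j$ tend to zero. By (4), their effect on the error at any fixed $\omega>0$ tends to zero. ∎

The case $n=2r+1$ shows that the number of sign changes in Theorem 3.1 cannot be lowered from $r$ to $r-1$ for any $r\ge1$.

### 4.3. Sharpness of the correction term

The same construction shows that the weight $w$ in (9) cannot be replaced by a continuous function of $t$ that is smaller at any point of $(0,\sigma_r)$.

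**Theorem 4.3.** *Let $r\ge1$ and $\sigma_1>\cdots>\sigma_r>t>0$. For small $h>0$, there is a system of order $r+2$ with these retained Hankel singular values, and with truncated signed values $t+h$ and $-t$, such that*
$$\|G-G_r\|_{\mathcal H_\infty}=\tau+|T|+h\,w(t)+O(h^2).$$

*Proof.* The upper estimate is (9). For the lower one, let $p_e$ and $p_o$ be the even and odd parts of $\prod_{k\le r}(\sigma_k+x)$. Set
$$s_k=(-1)^{r-k+1},\qquad Q(x)=\prod_{k\le r}(x+\lambda_k),\qquad u=-p_o/Q,\qquad v=p_e/Q.$$
Choose $\theta$ so that $\hat f=e^{\mathrm i\theta}(u+\mathrm iv)$ equals $1$ at infinity. Since $p_e(\sigma_k)=p_o(\sigma_k)>0$, condition (5) holds with
$$\hat z_k=\mathrm is_k\prod_{l\le r,\ l\ne k}\frac{\lambda_l+\lambda_k}{\lambda_l-\lambda_k}.$$
The product has sign $(-1)^{r-k}$, so $\hat z_k$ is negative imaginary. Thus $\hat f$ is the auxiliary function of a system $\hat G$ of order $r$. With $D$ and $W$ as in (10), for $0<x<\sigma_r$ we have
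$$u(x)v(-x)=-\frac{p_o(x)p_e(x)}{D(x)}<0,\qquad\hat f(x)\hat f(-x)=-e^{2\mathrm i\theta}W(x).$$

Apply Lemma 4.1 with $\alpha=t+h$ and $\beta=t$. The parameters of $G_r$ are $\hat z_k\rho_k(t)/\rho_k(t+h)$, so Lemma 2.1(c) gives
$$h+\hat G(\mathrm i)-G_r(\mathrm i)=h\hat f(t)\hat f(-t)+O(h^2).$$
Hence $G(\mathrm i)-G_r(\mathrm i)=-e^{2\mathrm i\theta}\big(2t+h+hW(t)\big)+O(h^2)$. The claim follows from $W=1+w$ and $\tau+|T|=2(t+h)$. ∎

**Example 4.1.** Start from $\lambda_1=-5$ and $\hat z_1=-3\mathrm i/2$, and apply Lemma 4.1 with $\theta=0$, $\alpha=4$, and $\beta=3$. The result is the system (2) with
$$(\lambda_1,\lambda_2,\lambda_3)=(-5,4,-3),\qquad(\gamma_1^2,\gamma_2^2,\gamma_3^2)=\Big(\frac{20}3,\frac{160}{1617},\frac{128}{35}\Big).$$
It has $G(\mathrm i)=(-168+60\mathrm i)/13$ and $G_1(\mathrm i)=(-40+60\mathrm i)/13$. Together with (9), this gives, for $r=1$,
$$9.84<\frac{128}{13}\le E^+\le6+5\log\frac94<10.06.$$
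For comparison, $\tau+|T|=8$, and the bound (1) is $14$.

### 4.4. Singular perturbation approximation

The reciprocal realization $(A^{-1},A^{-1}b,cA^{-1})$ of a balanced system is balanced with the same Hankel singular values. Its balanced truncation error has the same $\mathcal H_\infty$ norm as the singular perturbation error of the original system [10]. It also has the same sign parameters [14, Section 3.3]. Since taking reciprocals is an involution, all theorems and corollaries of Sections 3 and 4 hold with the singular perturbation approximation in place of $G_r$.

## 5. Conclusion

For SISO systems with distinct Hankel singular values, the classical error bound needs to count only a subsequence of the truncated values with at most $r$ sign changes. The resulting bound is sharp, for every $n$ and $r$, in the class of systems with alternating truncated signs. When the retained values dominate, the worst case for prescribed values and signs is $\tau+|T|$ up to a relative correction $O(q^2)$. For equal signs, $\tau+|T|$ is the exact error found in [14].

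We have not determined $E^+$ exactly for every individual list of signed values, and we have not treated repeated Hankel singular values or systems with several inputs or outputs.
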